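# A Logarithmic Tolerance Threshold for the Hybrid Inertial Projection-Proximal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Moudafi's hybrid inertial projection-proximal method finds a zero of a maximal monotone operator in a Hilbert space, using bounded regularization parameters $\mu_n$ and a fixed relative tolerance $\sigma<1$. We allow tolerances $\sigma_n$ that tend to one. Assume that a zero exists, that the inertial coefficients lie in $[0,\alpha]$ with $\alpha<1$, and that the inertial terms are square summable. We prove weak convergence when $\sum\mu_n^{-2}=+\infty$ and, for some $c>0$,
$$1-\max_{k\le n}\sigma_k\ \ge\ \frac{c}{\log^2(1+N_n)},\qquad N_n=\Big(\min_{k\le n}\mu_k^2\Big)\sum_{k\le n}\mu_k^{-2}.$$
If $\{\sigma_n\}$ is nondecreasing and $\{\mu_n\}$ is monotone or bounded away from zero, these conditions are also necessary for convergence on all problems, already without inertia. For constant $\mu_n$ and nondecreasing $\sigma_n$, the threshold is thus $1-\sigma_n\ge c/\log^2(1+n)$. In finite dimension at least two, the exact condition is instead $\sum(1-\sigma_n)^2=+\infty$.

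**2020 Mathematics Subject Classification:** Primary 47H05, 47J25; Secondary 65K15, 90C25.

**Key words:** Maximal monotone operator, weak convergence, hybrid projection-proximal method, inertia, relative error, variational inequality.

## Contents

1. Introduction and Preliminaries
2. Convergence Analysis
3. Sharpness Analysis
4. Conclusion

## 1. Introduction and Preliminaries

Convex programs, saddle point problems and monotone variational inequalities lead to inclusions governed by maximal monotone operators. The proximal point algorithm [13] is the model for many methods that solve them. Its subproblems can rarely be solved exactly, so one needs to know how much error can be accepted.

We first fix the notation and recall some facts from [6]. Let $\mathcal H$ be a real Hilbert space. A set-valued operator $A$ is monotone if $\langle u-v,x-y\rangle\ge0$ for all $u\in A(x)$ and $v\in A(y)$, and maximal monotone if it has no proper monotone extension. In that case the resolvent $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, is defined on all of $\mathcal H$, and both $J_\lambda$ and $I-J_\lambda$ are nonexpansive. Moreover, the graph of $A$ is sequentially closed in the weak-strong topology. Our problem is to
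$$\text{find } x\in S:=A^{-1}(0),\tag{1.1}$$
where $A$ is maximal monotone and $S$ is always assumed nonempty.

The exact proximal method solves $0\in A(x)+\mu_n(x-x_n)$ at each step. Brézis and Lions [7] proved its weak convergence when $\sum\mu_n^{-2}=+\infty$; see [8] for recent results with summable errors. Solodov and Svaiter [14] showed that a fixed relative error is acceptable if each step ends with a projection onto a separating hyperplane. Moudafi [11] combined their method with the inertial step of Alvarez and Attouch [2], and Alvarez [1] also included relaxation. We study this scheme with a variable tolerance.

**Algorithm 1.1.** *Take $x_0,x_1\in\mathcal H$. For $n\ge1$, take $\alpha_n\ge0$, $\mu_n>0$, $\sigma_n\in[0,1[$ and $\rho_n\in\,]0,2[$. Put $z_n=x_n+\alpha_n(x_n-x_{n-1})$ and find $y_n$ and $v_n\in A(y_n)$ with*
$$\|v_n+\mu_n(y_n-z_n)\|\le\sigma_n\max\{\|v_n\|,\ \mu_n\|y_n-z_n\|\}.\tag{1.2}$$
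*If $v_n=0$ or $y_n=z_n$, stop. If not, set*
$$t_n=\frac{\langle v_n,z_n-y_n\rangle}{\|v_n\|^2},\qquad g_n=t_nv_n,\qquad x_{n+1}=z_n-\rho_ng_n.\tag{1.3}$$

By (1.2), the two stopping conditions are equivalent and give $z_n\in S$. We therefore consider infinite runs only. A run is called *regular* if there are $\alpha<1$ and $\rho>0$ such that
$$0\le\alpha_n\le\alpha,\qquad \rho\le\rho_n\le2-\rho,\qquad \sum_n\alpha_n^2\|x_n-x_{n-1}\|^2<+\infty.\tag{1.4}$$

Moudafi's theorem [11, Theorem 2.2] gives weak convergence, together with $v_n\to0$, when $\rho_n=1$, $\sigma_n=\sigma<1$, $\sup\mu_n<+\infty$, $\sup\alpha_n<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|^2<+\infty$. Such runs are regular. The papers [1, 3, 4] give bounds on inertia and relaxation that guarantee summability, for this method and for related ones. Their tolerance is a constant below one, as it is in the recent extension of [14] to Hadamard manifolds [10]. We know of no published result that determines how fast $\sigma_n$ may tend to one in (1.2).

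To answer this question, write
$$\lambda_n=\frac1{\mu_n},\qquad\delta_n=1-\sigma_n,\qquad T_n=\sum_{k=1}^n\lambda_k^2,\qquad N_n=\frac{T_n}{\max_{k\le n}\lambda_k^2}\in[1,n].$$
Theorem 2.3 shows that, for regular runs with $T_n\to+\infty$, it suffices to keep $\min_{k\le n}\delta_k$ above a positive multiple of $1/\log^2(1+N_n)$. Theorem 3.4 shows that this order is optimal when $\{\sigma_n\}$ is nondecreasing and $\{\mu_n\}$ is monotone or bounded away from zero. Proposition 3.5 settles the finite-dimensional case for arbitrary $\{\sigma_n\}$ and $\{\mu_n\}$.

## 2. Convergence Analysis

We need two lemmas. The first contains estimates of the kind used in [14], with explicit dependence on $\delta_n$.

**Lemma 2.1.** *Put $e_n=y_n-z_n+g_n$. Then $\langle e_n,v_n\rangle=0$, $t_n\ge\delta_n\lambda_n$, and*
$$\|e_n\|\le\|z_n-y_n\|\le\min\Big\{\frac{\|g_n\|}{\sqrt{\delta_n}},\ \frac{\lambda_n\|v_n\|}{\delta_n}\Big\}.$$

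*Proof.* Let $a=\lambda_nv_n$, $b=z_n-y_n$ and $m=\max\{\|a\|,\|b\|\}$, so that $\|a-b\|\le\sigma_nm$. Pairing $a-b$ with the longer of the two vectors gives $\langle a,b\rangle\ge\delta_nm^2$. Hence $t_n=\lambda_n\langle a,b\rangle/\|a\|^2\ge\delta_n\lambda_n$ and $\delta_n\|b\|\le\|a\|$.

The longer vector is within $\sigma_nm$ of the line spanned by the other, so the sine of their angle is at most $\sigma_n$. Since $g_n$ is the projection of $b$ onto $\mathbb Ra$, we get $\|g_n\|^2\ge(1-\sigma_n^2)\|b\|^2\ge\delta_n\|b\|^2$. Finally, $-e_n$ is the component of $b$ orthogonal to $a$. $\square$

The second lemma absorbs the inertia into a change of variable. Its weights are those used by Attouch and Cabot [5].

**Lemma 2.2.** *For a regular run, put $\Gamma=2/(1-\alpha)$. There are $u_n,s_n\in\mathcal H$ and $\tau_n\in\,]0,\Gamma t_n]$ such that $u_n-x_n\to0$ and*
$$u_{n+1}=u_n-\tau_nv_n=y_n-e_n+s_n,\qquad\sum_n\big(\|g_n\|^2+\|s_n\|^2\big)<+\infty.\tag{2.1}$$
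*Moreover, $\{\|x_n-p\|\}$ converges for every $p\in S$.*

*Proof.* Let $\beta_n=\sum_{j\ge n}\alpha_n\cdots\alpha_j$. Then $\beta_n=\alpha_n(1+\beta_{n+1})$ and $1+\beta_n\le1/(1-\alpha)$. Define
$$u_n=x_n+\beta_n(x_n-x_{n-1}),\qquad\gamma_n=(1+\beta_{n+1})\rho_n\in[\rho_n,\Gamma].$$
By (1.4), $\sum\|u_n-x_n\|^2<+\infty$. Also
$$u_{n+1}=x_n+(1+\beta_{n+1})(x_{n+1}-x_n)=u_n-\gamma_ng_n.$$
The identities in (2.1) therefore hold with $\tau_n=\gamma_nt_n$ and $s_n=u_{n+1}-x_{n+1}+(1-\rho_n)g_n$.

Let $p\in S$. Monotonicity gives $\langle g_n,y_n-p\rangle\ge0$, so $\langle g_n,u_{n+1}-p\rangle\ge\langle g_n,s_n\rangle$. Since $\gamma_n(\gamma_n+2-2\rho_n)\ge\rho^2$,
$$\begin{aligned}\|u_{n+1}-p\|^2&=\|u_n-p\|^2-2\gamma_n\langle g_n,u_{n+1}-p\rangle-\gamma_n^2\|g_n\|^2\\&\le\|u_n-p\|^2+2\Gamma\|g_n\|\|u_{n+1}-x_{n+1}\|-\rho^2\|g_n\|^2\\&\le\|u_n-p\|^2+\frac{2\Gamma^2}{\rho^2}\|u_{n+1}-x_{n+1}\|^2-\frac{\rho^2}2\|g_n\|^2.\end{aligned}$$
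Thus $\{\|u_n-p\|\}$ converges and $\sum\|g_n\|^2<+\infty$. The remaining assertions follow. $\square$

We can now state the main result.

**Theorem 2.3.** *Let $\{x_n\}$ be a regular run of Algorithm 1.1, and suppose that*

1. $\sum_n\mu_n^{-2}=+\infty$;
2. $\displaystyle\inf_{n\ge1}\Big(1-\max_{k\le n}\sigma_k\Big)\log^2(1+N_n)>0$.

*Then $\{x_n\}$ converges weakly to a point of $S$, $\|x_n-J_1x_n\|\to0$, and $\sum(1-\sigma_n)^2\mu_n^{-2}\|v_n\|^2<+\infty$.*

For fixed $\sigma$ and bounded $\{\mu_n\}$, both conditions hold and the last assertion gives $v_n\to0$. Hence the theorem contains [11, Theorem 2.2].

*Proof.* The last assertion follows from $\|g_n\|\ge\delta_n\lambda_n\|v_n\|$ and (2.1). For $r>0$, define
$$D_r=\{p\in\mathcal H:\ \|w\|\le r\text{ for some }w\in A(p)\}\supset S,\qquad F_n(r)=\operatorname{dist}^2(u_n,D_r).$$
Each $F_n$ is nonincreasing. We shall prove that $F_n\to0$ pointwise by averaging over many levels $r$.

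*Step 1: two estimates at a fixed level.* Take $p\in D_r$ and $w_0\in A(p)$ with $\|w_0\|\le r$. Put $p^+=J_{\tau_n}p$ and $w=(p-p^+)/\tau_n\in A(p^+)$. As in [7], monotonicity gives $\langle w_0-w,w\rangle\ge0$. So $\|w\|\le r$ and $p^+\in D_r$.

By (2.1), monotonicity and $\langle v_n,e_n\rangle=0$,
$$\langle v_n-w,u_{n+1}-p^+\rangle\ge\langle w,e_n\rangle+\langle v_n-w,s_n\rangle.$$
Consequently
$$\begin{aligned}\|u_{n+1}-p^+\|^2&=\|u_n-p\|^2-2\tau_n\langle v_n-w,u_{n+1}-p^+\rangle-\tau_n^2\|v_n-w\|^2\\&\le\|u_n-p\|^2+2\tau_nr\|e_n\|+\|s_n\|^2.\end{aligned}$$
Taking the infimum over $p$ yields
$$F_{n+1}(r)\le F_n(r)+2\tau_nr\|e_n\|+\|s_n\|^2.\tag{2.2}$$
If $\|v_n\|\le r$, then $y_n\in D_r$, and (2.1) also gives
$$F_{n+1}(r)\le2\|e_n\|^2+2\|s_n\|^2.\tag{2.3}$$

*Step 2: choice of the levels.* Fix $r_0,\eta>0$, and choose $m$ with $\sum_{k\ge m}(\|g_k\|^2+\|s_k\|^2)\le\eta^2$. Put $\bar\delta_n=\min_{k\le n}\delta_k$. We claim that, after enlarging $m$ if necessary, for every large $n$ there are $0<r_1<r_2\le r_0$ such that

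- (a) $\|v_k\|\le r_1$ for some $k\in[m,n]$;
- (b) $\|e_k\|\le\eta$ for every $k\in[m,n]$ with $\|v_k\|\le r_2$;
- (c) $\sqrt{\bar\delta_n}\,\log(r_2/r_1)\ge c$, where $c>0$ is independent of $n$ and $\eta$.

Suppose first that $\inf\delta_k>0$. Then $e_k\to0$ by Lemma 2.1, so (b) holds once $m$ is large. Also $\sum\lambda_k^2\|v_k\|^2<+\infty$, so condition 1 gives $\liminf\|v_k\|=0$. We may take $r_2=r_0$ and $r_1=r_0/2$.

Suppose next that $\bar\delta_n\to0$, and let $c_0$ be the infimum in condition 2. Then $N_n\to+\infty$. Take
$$r_1=\frac{2\eta}{\bar\delta_n\sqrt{T_n}},\qquad r_2=\frac{\eta\,\bar\delta_n}{\max_{k\le n}\lambda_k}.$$
For large $n$ we have $r_2\le r_0$ and $\sum_{k=m}^n\lambda_k^2\ge T_n/4$. Property (a) then follows from $\bar\delta_n^2\sum_{k=m}^n\lambda_k^2\|v_k\|^2\le\eta^2$. Property (b) follows from $\|e_k\|\le\lambda_k\|v_k\|/\delta_k$. Finally, for large $n$,
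$$\frac{r_2}{r_1}=\frac{\bar\delta_n^2\sqrt{N_n}}2\ge\frac{c_0^2\sqrt{N_n}}{2\log^4(1+N_n)}\ge(1+N_n)^{1/4},$$
which gives (c) with $c=\sqrt{c_0}/4$.

*Step 3: averaging.* Let $r\in[r_1,r_2]$. By (a), there is a last index $k\in[m,n]$ with $\|v_k\|\le r$. Apply (2.3) and (b) at that index, and (2.2) at the later ones. This gives
$$F_{n+1}(r_0)\le F_{n+1}(r)\le4\eta^2+2r\sum_{k=m}^n\tau_k\|e_k\|\,\mathbf 1_{\{r<\|v_k\|\}}.$$
Integrate over $[r_1,r_2]$ with respect to $dr/r$. Since $\tau_k\|v_k\|\le\Gamma\|g_k\|$ and $\|e_k\|\le\|g_k\|/\sqrt{\bar\delta_n}$, we obtain
$$F_{n+1}(r_0)\le4\eta^2+\frac{2}{\log(r_2/r_1)}\sum_{k=m}^n\tau_k\|v_k\|\|e_k\|\le\Big(4+\frac{2\Gamma}c\Big)\eta^2.$$
As $\eta$ is arbitrary, $F_n(r_0)\to0$.

*Step 4: weak convergence.* The first argument of Step 1 shows that $\|p-J_1p\|\le r$ on $D_r$. Hence $\|u_n-J_1u_n\|\le\sqrt{F_n(r)}+r$ for every $r>0$. It follows that $u_n-J_1u_n\to0$, and so $x_n-J_1x_n\to0$.

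Since $x_n-J_1x_n\in A(J_1x_n)$, closedness of the graph places every weak cluster point of $\{x_n\}$ in $S$. By Lemma 2.2, the distance from $x_n$ to each point of $S$ converges. These are the two hypotheses of Opial's lemma [12], which gives weak convergence to a point of $S$. $\square$

**Remark 2.4.** Every run is regular if $\rho_n=1$ and $\{\alpha_n\}$ is nondecreasing with $\alpha_n\le\alpha<1/3$. The argument, from [2], does not involve $\sigma_n$ or $\mu_n$. For $p\in S$, put $\varphi_n=\|x_n-p\|^2$ and $\Delta_n=\|x_n-x_{n-1}\|^2$. The projection inequality $\varphi_{n+1}\le\|z_n-p\|^2-\|x_{n+1}-z_n\|^2$ gives
$$\varphi_{n+1}-\varphi_n\le\alpha_n(\varphi_n-\varphi_{n-1})+2\alpha_n\Delta_n-(1-\alpha_n)\Delta_{n+1}.$$
So $V_n=\varphi_n-\alpha_n\varphi_{n-1}+2\alpha_n\Delta_n$ satisfies $V_{n+1}\le V_n-(1-3\alpha)\Delta_{n+1}$. From $\varphi_n\le\alpha\varphi_{n-1}+V_1$, the sequence $\{\varphi_n\}$ is bounded. Thus $\{V_n\}$ is bounded below and $\sum\Delta_n<+\infty$.

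## 3. Sharpness Analysis

All runs constructed in this section have $\alpha_n=0$ and $\rho_n=1$, so they are regular. We regard $\mathbb C^M$ as a real Hilbert space, and call a linear map $B$ *skew* if $B^*=-B$.

Put $K_n=\sigma_n/\sqrt{1-\sigma_n^2}$. A triple $(x_n,y_n,x_{n+1})$ is an *acceptable step* if $g_n:=x_n-x_{n+1}\ne0$ and
$$\langle g_n,y_n\rangle=\langle g_n,x_{n+1}\rangle=0,\qquad\|y_n-x_{n+1}\|\le K_n\|g_n\|.\tag{3.1}$$
Such a step lowers $\|x_n\|^2$ by exactly $\|g_n\|^2$.

For skew $B$, an *exact step* is $y_n=x_{n+1}=(I+\lambda_nB)^{-1}x_n$. It satisfies (3.1) and $g_n=\lambda_nBy_n$. Adding an exact step in an orthogonal subspace therefore preserves acceptability.

**Lemma 3.1.** *An acceptable step with $v_n:=\mu_ng_n\in A(y_n)$ is an iteration of Algorithm 1.1.*

*Proof.* The vector $e=y_n-x_{n+1}$ is orthogonal to $g_n$. Hence $t_n=\lambda_n$, and (1.3) holds. Moreover, $v_n+\mu_n(y_n-x_n)=\mu_ne$, and (3.1) gives $\|e\|^2\le\sigma_n^2(\|e\|^2+\|g_n\|^2)=\sigma_n^2\|y_n-x_n\|^2$. This proves (1.2). $\square$

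Moving a vector by many small projections with little loss of norm is a familiar device in counterexamples; see [9]. Here we use the permitted errors to move it between rotations of different speeds.

**Lemma 3.2.** *Let $B$ be skew on a finite-dimensional space $E$, with $\omega\|u\|\le\|Bu\|\le M\omega\|u\|$ for some $\omega>0$. Given $\lambda>0$, $\bar q\in\,]0,1]$ and $x\in E$, set*
$$q=\min\{\lambda\omega,\bar q\},\qquad t=q/\omega,\qquad\zeta=(I+tB)^{-1}x.$$
*For $d\perp B\zeta$, put $x^+=\zeta-d$, $g=x-x^+$ and $y=(\lambda B)^{-1}g$. Then $\langle g,y\rangle=0$, $\langle g,x^+\rangle=\langle d,x^+\rangle$, and*
$$q^2\|\zeta\|^2\le\|g\|^2\le M^2q^2\|\zeta\|^2+\|d\|^2,$$
$$\Big\|y-\frac t\lambda\zeta\Big\|\le\frac{\|d\|}q,\qquad\|y-x^+\|\le\frac{\|g\|}{\bar q}+\frac{2\|d\|}q.$$

*Proof.* We have the orthogonal sum $g=tB\zeta+d$, and $y=(t/\lambda)\zeta+(\lambda B)^{-1}d$. These give all the assertions but the last. For that one, write
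$$y-x^+=-(1-t/\lambda)\zeta+d+(\lambda B)^{-1}d.$$
The first term vanishes unless $t<\lambda$. In that case $q=\bar q$, so $\|\zeta\|\le\|g\|/\bar q$. Each of the other two terms has norm at most $\|d\|/q$. $\square$

**Lemma 3.3.** *Assume $\sum\lambda_n^2=+\infty$. Let $E$ be as in Lemma 3.2 with $M\ge2$, and extend $B$ to $E\oplus E'$ by $B=i\omega'$ on $E'=\mathbb C$, where $\omega'>0$. Let $0<\bar q\le1/(8M)$, $q_n=\min\{\lambda_n\omega,\bar q\}$ and $q_n'=\min\{\lambda_n\omega',\bar q\}$. Suppose that*
$$K_n\ge3/\bar q\quad\text{and}\quad q_n\le q_n'\le2q_n\qquad(n\ge n_0).$$
*Let $x_{n_0}\in E\oplus E'$ have norm $R\le1$. Then finitely many acceptable steps with $g_n=\lambda_nBy_n$ lead to a point of $E'$ whose squared norm is at least $R^2-10M^3\bar q$.*

*Suppose also that a convex set $O\subset E$ contains $0$ and the $E$-component of $x_{n_0}$, and is invariant under the resolvents of $B$. Then the $E$-component of each $y_n$ is within $R/M$ of $O$.*

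*Proof.* Put $\kappa=1/(M\bar q)\ge8$. As long as $x_n\notin E'$, form the vector $\zeta$ of Lemma 3.2 in each of the two components, with $\lambda=\lambda_n$. Write their sum as
$$\zeta=\|\zeta\|(\cos\psi\;\xi+\sin\psi\;\xi'),$$
with unit vectors $\xi\in E$, $\xi'\in E'$ and $\psi\in[0,\pi/2[$. Let $\theta=\min\{\kappa q_n^2,\pi/2-\psi\}$ and
$$x_{n+1}=\|\zeta\|\cos\theta\,\big(\cos(\psi+\theta)\,\xi+\sin(\psi+\theta)\,\xi'\big).$$
Then $d=\zeta-x_{n+1}$ is orthogonal to $x_{n+1}$, and $\|d\|\le\kappa q_n^2\|\zeta\|$.

Lemma 3.2 applies in each component and defines $y_n$. It gives the orthogonality relations in (3.1), the bound $\|g_n\|\ge q_n\|\zeta\|>0$, and
$$\|y_n-x_{n+1}\|\le(1/\bar q+2\kappa)\|g_n\|\le K_n\|g_n\|,\qquad\|g_n\|^2\le2M^2q_n^2.$$
So the step is acceptable.

Let $\phi_n$ be the angle between $x_n$ and $E$. The resolvent does not enlarge the $E$-component, and it multiplies the norm of the $E'$-component by $(1+q_n'^2)^{-1/2}\ge1-2q_n^2$. Thus $\tan\psi\ge(1-2q_n^2)\tan\phi_n$, and concavity of $\arctan$ gives $\psi\ge\phi_n-\pi q_n^2$. Every step that does not end in $E'$ therefore satisfies $\phi_{n+1}\ge\phi_n+\kappa q_n^2/2$.

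Since $\sum q_n^2=+\infty$, the process reaches $E'$. Over the steps performed, $\sum q_n^2\le\pi/\kappa+\bar q^2\le5M\bar q$. The loss of squared norm is therefore at most $10M^3\bar q$.

Finally, the $E$-component of $x_{n+1}$ is that of $\zeta$ times a factor in $[0,1]$, so both remain in $O$ by induction. The last assertion follows from Lemma 3.2, since $t\le\lambda_n$ and $\|d\|/q_n\le\kappa\bar qR=R/M$. $\square$

We shall use the following condition:
$$\text{there is }L\ge1\text{ such that }\min\{1,\mu_n\}\le L\mu_m\text{ whenever }m\le n.\tag{3.2}$$
It holds if $\{\mu_n\}$ is nonincreasing or bounded away from zero, and hence for every monotone sequence.

**Theorem 3.4.** *Suppose that $\{\sigma_n\}$ is nondecreasing, that (3.2) holds, that $\sum\mu_n^{-2}=+\infty$, and that*
$$\inf_n\,(1-\sigma_n)\log^2(1+N_n)=0.$$
*Then there are a separable Hilbert space, a closed convex cone $C$ with normal cone operator $\mathcal N_C$, and a skew operator $B$ with $\|B\|\le1$, such that Algorithm 1.1 for $A=B+\mathcal N_C$, with $\alpha_n=0$ and $\rho_n=1$, has a run that does not converge weakly.*

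The operator $A$ is maximal monotone because $B$ is monotone, Lipschitz and everywhere defined [6]. Also $0\in S$. Problem (1.1) is here the variational inequality for $B$ over $C$.

*Proof.* The hypotheses imply that $\{K_n\}$ is nondecreasing and
$$\limsup_n\frac{K_n}{\log(1+N_n)}=+\infty.\tag{3.3}$$
In particular, $K_n\to+\infty$.

Start with the plane $P=\mathbb C$, on which $B=i$. We construct the run in cycles. Each cycle adds finitely many new orthogonal directions, nearly empties $P$, and then refills it. The final space is the Hilbert sum of all these pieces. A component that is not mentioned always takes an exact step, so such components in $\ker B$ stay fixed.

Let $M_j=4^{j+4}$. Cycle $j$ uses $M=M_j$ and starts at an index $m$ with the following properties:

- $K_m\ge3M$;
- $x_m\in P\oplus\ker B$ and $\|x_m\|\le1$;
- the $P$-component of $x_m$ has squared norm $R^2\ge1/2$.

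To reach the first cycle, choose $m$ with $K_m\ge3M_1$ and take exact steps in $P$, scaling $x_1$ so that $\|x_m\|=1$. We now describe one cycle.

*Step 1: emptying $P$.* For $n\ge m$, apply Lemma 3.2 in $P$ with
$$\omega=1,\qquad\lambda=\lambda_n,\qquad\bar q=1/M,\qquad d=\theta_n\zeta_n,\qquad\theta_n=Mq_n^2\le1/M.$$
Continue until the first index $m'$ at which the $P$-component has squared norm at most $1/M$. This index exists because $\sum\theta_n=+\infty$. For $m\le n<m'$, the $P$-components satisfy
$$\langle g_n^P,y_n^P\rangle=0,\qquad\|y_n^P-x_{n+1}^P\|\le3M\|g_n^P\|,\tag{3.4}$$
$$W_n:=\langle g_n^P,x_{n+1}^P\rangle=\theta_n(1-\theta_n)\|\zeta_n\|^2\in\,]0,1/M].$$
The squared norm in $P$ drops by $2W_n+\|g_n^P\|^2$, and $\|g_n^P\|^2=(q_n^2+\theta_n^2)\|\zeta_n\|^2\le4W_n/M$. Hence
$$R^2-\frac3M\le2\sum_{n=m}^{m'-1}W_n\le1.\tag{3.5}$$
In Step 3, a simultaneous move in new directions will cancel $W_n$.

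*Step 2: the new directions.* For $\bar n\ge m'$ with $T_{\bar n}\ge1$, put $\omega=(M^3T_{\bar n})^{-1/2}$. Let $r\ge1$ be the least integer such that
$$2^r\omega\max\Big\{2,\inf_{k\ge\bar n}\lambda_k\Big\}\ge1.\tag{3.6}$$
Then $2^r\omega\le1$, and (3.2) gives $r\le1+\log_2\big(LM^{3/2}N_{\bar n}^{1/2}\big)$. By (3.3), we can fix $\bar n$ so that
$$K_{\bar n}\ge3M^4(r+1).\tag{3.7}$$
Add the following mutually orthogonal pieces, on each of which $\|B\|\le1$:

- $E_0=\mathbb C^M$, where $B$ multiplies the $l$-th coordinate by $il\omega$;
- planes $E_k=\mathbb C$ for $1\le k\le r$, where $B=i2^k\omega$;
- the lines spanned by a vector $o$ with $\|o\|^2=2/M$ and by unit vectors $a_n$, $m\le n<m'$, where $B=0$.

Let $h\in E_0$ be the unit vector with real coordinates $h_l\ge0$ given by $h_l^2=\frac2M\big(1-\frac l{M+1}\big)$. Nonnegativity of the Fejér kernel gives
$$\langle e^{sB}h,h\rangle=\frac2M\sum_{l=1}^M\Big(1-\frac l{M+1}\Big)\cos(l\omega s)\ge-\frac1M\qquad(s\in\mathbb R).$$
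Let $O$ be the closed convex hull of $\{0\}\cup\{e^{sB}h:s\in\mathbb R\}$. Then
$$\|u\|\le1,\qquad\langle u,u'\rangle\ge-1/M\qquad(u,u'\in O).\tag{3.8}$$
The set $O$ is invariant under the resolvents, since $(I+tB)^{-1}=\int_0^\infty e^{-s}e^{-stB}\,ds$.

Put $w_m=h$ and $w_{n+1}=(I+\lambda_nB)^{-1}w_n$ for $m\le n<\bar n$, and let $f_n=o+w_n$. We have $w_n\in O$ and $\|w_n\|^2-\|w_{n+1}\|^2\le M^2\omega^2\lambda_n^2$. Therefore
$$\|w_n\|^2\ge1-1/M,\qquad1\le\|f_n\|^2\le1+2/M\qquad(m\le n\le\bar n).\tag{3.9}$$

*Step 3: filling $E_0$.* Set $p_m=0$. For $m\le n<m'$, define $p_{n+1}=p_n+\Delta_n$, with $\Delta_n>0$, by
$$p_{n+1}\Delta_n\|f_{n+1}\|^2=(1-1/M)W_n.$$
Put
$$b_n=\sqrt{W_n/M},\qquad c_n=\frac{p_n\Delta_n\|f_{n+1}\|^2}{b_n}\le Mb_n,\qquad\nu_n=b_na_n-\Delta_nf_{n+1}.$$
In $\mathbb Ro\oplus E_0\oplus\mathbb Ra_n$, prescribe the components of $x_n$, $x_{n+1}$ and $y_n$ as
$$x'=p_nf_n,\qquad x''=p_{n+1}f_{n+1}-b_na_n,\qquad y'=p_nf_{n+1}+c_na_n.$$
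Then $g':=x'-x''=\lambda_nBy'+\nu_n$, and this sum is orthogonal. Direct computation gives
$$\langle\nu_n,y'\rangle=\langle g',y'\rangle=0,\qquad\langle g',x''\rangle=-W_n,$$
$$\|y'-x''\|=\|\nu_n+c_na_n\|\le(M+1)\|g'\|.$$
Together with (3.4) and $K_n\ge3M$, this shows that the full step is acceptable and that
$$g_n=\lambda_nBy_n+\nu_n,\qquad\langle\nu_n,y_n\rangle=0\qquad(m\le n<m').\tag{3.10}$$

Let $p=p_{m'}$. Then $p^2=\sum(2p_{n+1}\Delta_n-\Delta_n^2)\le2\sum W_n\le1$. Since $\Delta_n^2\le W_n\le1/M$, we have $\sum\Delta_n^2\le pM^{-1/2}$. Thus (3.5) and (3.9) give
$$p^2\ge(1-3/M)(R^2-3/M)-M^{-1/2}\ge R^2-6/M-M^{-1/2}.$$

*Step 4: refilling $P$.* Take exact steps for $m'\le n<\bar n$. They are acceptable because $Bw_{n+1}\ne0$. The $E_0$-component of $x_{\bar n}$ is $pw_{\bar n}$, whose squared norm is at least $p^2-1/M$.

Now apply Lemma 3.3, with $\bar q=1/(M^4(r+1))$, to the successive transfers
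$$E_0\to E_1\to\cdots\to E_r\to P.$$
The bound on $K_n$ follows from (3.7). In the first $r$ transfers the frequency doubles, so $q_n\le q_n'\le2q_n$. For the last transfer, (3.6) leaves two cases. If $2^r\omega\in[1/2,1]$, the same inequalities hold. Otherwise $2^r\omega\lambda_n\ge1$ for all $n\ge\bar n$, and then $q_n=q_n'=\bar q$.

The transfers lose at most $10/M$ in squared norm. They end at a point of $P\oplus\ker B$ whose $P$-component has squared norm at least
$$R^2-17/M-M^{-1/2}\ge R^2-2M^{-1/2}.$$
We have $\sum_j2M_j^{-1/2}=1/8$, and (3.7) gives $K_{\bar n}\ge3M_{j+1}$. So the construction continues indefinitely, with $R^2\ge7/8$ in every cycle.

*Step 5: the cone.* Define
$$C=\{y:\ \langle y,\nu_n\rangle\le0\text{ for every }\nu_n\text{ of every cycle}\}.$$
We check that each $y_k$ lies in $C$. Fix $\nu_n$ and use the notation of its cycle. The case $k=n$ is (3.10). If $k\ne n$, then $\langle y_k,a_n\rangle\in\{0,-b_n\}$, so it suffices to show that $\langle y_k,f_{n+1}\rangle\ge0$.

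The component of $y_k$ in $\mathbb Ro\oplus E_0$ always has the form
$$p'(o+u)+w,\qquad p'\ge0,\quad u\in O,\quad w\in E_0,\quad\|w\|\le p'/M.$$
Indeed, it is $0$ before the cycle and a nonnegative multiple of $f_{k+1}$ for $m\le k<\bar n$. During the first transfer, the form follows from Lemma 3.3 applied to $pO$. Afterwards the component is $p\,o$. By (3.8),
$$\langle y_k,f_{n+1}\rangle\ge p'\Big(\frac2M-\frac1M-\frac1M\Big)=0.$$

Thus all $y_k$ lie in $C$, and (3.10) gives $\nu_n\in\mathcal N_C(y_n)$. All other steps satisfy $g_n=\lambda_nBy_n$. Hence $\mu_ng_n\in A(y_n)$ for every $n$, and Lemma 3.1 shows that $\{x_n\}$ is a run of the algorithm.

In cycle $j$, the squared norm of the $P$-component is at least $7/8$ at one index and at most $1/M_j$ at another. Since $P$ is finite-dimensional, $\{x_n\}$ does not converge weakly. $\square$

The logarithmic threshold is specific to infinite dimension. The next result requires no monotonicity of the parameters. Its second part extends the rotation example of [7].

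**Proposition 3.5.** *Let $\chi_n=\min\{1-\sigma_n,\ (1-\sigma_n)^2\mu_n^{-2}\}$.*

1. *If $\sum\chi_n=+\infty$ and $\dim\mathcal H<+\infty$, every regular run converges to a point of $S$.*
2. *If $\sum\chi_n<+\infty$ and $\dim\mathcal H\ge2$, there are a linear maximal monotone operator with $S=\{0\}$ and a run with $\alpha_n=0$, $\rho_n=1$ that does not converge weakly to $0$.*

*Proof.* 1. By Lemma 2.1, $\chi_n(\|z_n-y_n\|^2+\|v_n\|^2)\le2\|g_n\|^2$. By Lemma 2.2, there is therefore a subsequence along which $z_n-y_n\to0$, $v_n\to0$ and $x_n$ tends to some $\bar x$. Since $z_n-x_n\to0$, closedness of the graph gives $\bar x\in S$. The convergent sequence $\{\|x_n-\bar x\|\}$ then has limit zero.

2. Let $A=i$ on a plane identified with $\mathbb C$, and $A=I$ on its orthogonal complement. Start at a nonzero point of the plane.

If $\delta_n<\delta_n^2\lambda_n^2$ and $\delta_n\le1/20$, then $\lambda_n>1$ and $K_n\ge3$. Obtain $x_{n+1}$ by projecting $x_n$ onto a line of the plane through $0$ that makes the angle $\arcsin(2/K_n)$ with $x_n$. Put $y_n=g_n/(i\lambda_n)$. Then
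$$\|y_n-x_{n+1}\|\le(1+K_n/2)\|g_n\|\le K_n\|g_n\|,$$
and Lemma 3.1 applies. The squared norm is multiplied by $1-4/K_n^2\ge1-9\chi_n>0$.

At all other indices, take $y_n=x_{n+1}=(1+i\delta_n\lambda_n)^{-1}x_n$ and $v_n=iy_n$. Then $v_n+\mu_n(y_n-x_n)=\sigma_nv_n$ and $t_n=\delta_n\lambda_n$, so (1.2) and (1.3) hold. The squared norm is divided by $1+\delta_n^2\lambda_n^2$. Since $\chi_n\to0$, this divisor equals $1+\chi_n$ at all but finitely many of these indices.

As $\sum\chi_n<+\infty$, the run stays in the plane and away from $0$. $\square$

**Corollary 3.6.** *Let $\{\sigma_n\}$ be nondecreasing and let $\{\mu_n\}$ satisfy (3.2). The following are equivalent.*

1. *In every Hilbert space and for every maximal monotone $A$ with $S\ne\emptyset$, every regular run converges weakly to a point of $S$.*
2. *The same holds for all runs with $\alpha_n=0$ and $\rho_n=1$.*
3. *$\sum\mu_n^{-2}=+\infty$ and $\inf_n(1-\sigma_n)\log^2(1+N_n)>0$.*

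*Proof.* Theorem 2.3 shows that 3 implies 1, and 1 clearly implies 2. If $\sum\mu_n^{-2}<+\infty$, then 2 fails by Proposition 3.5. If the series diverges and the infimum is zero, then 2 fails by Theorem 3.4. $\square$

## 4. Conclusion

The tolerance in the hybrid inertial projection-proximal method may tend to one, at a speed governed by the regularization parameters. For regular runs with nondecreasing tolerances, Corollary 3.6 gives the following exact conditions for weak convergence on all solvable problems. Each must hold for some $c>0$ and all large $n$.

| Regularization | Condition on the tolerance |
|---|---|
| $\mu_n=\gamma^n$, $0<\gamma<1$ | $1-\sigma_n\ge c$ |
| $\mu_n=n^p$, $p<1/2$ (including constant $\mu_n$) | $1-\sigma_n\ge c/\log^2n$ |
| $\mu_n=\sqrt n$ | $1-\sigma_n\ge c/(\log\log n)^2$ |

For example, with $\mu_n=1$, the choice $\sigma_n=1-n^{-1/2}$ guarantees convergence of regular runs in finite dimension. The same choice can fail for a linear variational inequality over a cone in $\ell^2$.

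The necessity result has two limitations. It assumes that $\{\sigma_n\}$ is nondecreasing and that (3.2) holds, whereas Theorem 2.3 needs neither. Also, the counterexamples use $\alpha_n=0$, so we do not assert failure for each prescribed nonzero inertial sequence.
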